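# Subset Balance and Convergent Ordered Subsets Acceleration in Planar Transmission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordered subsets (OS) reconstruction rests on the premise that a few evenly spaced views can stand in for a whole scan. We prove a quantitative form of this premise for the nonlinear transmission model. Consider a planar scanner, such as a parallel-beam or fan-beam system, with $V$ equispaced views and detector bins of width $O(1/V)$. We show that $N$ evenly spaced views reproduce the Hessian of a natural likelihood surrogate to within $O(N^{-1}\log^2V)$ times its maximum curvature. The bound is uniform over all attenuation maps in a fixed box, and it fails without the box. The proof uses a Kakeya-type maximal inequality.

From this bound we obtain a deterministic OS algorithm with no relaxation parameters. It increases the possibly nonconcave penalized likelihood monotonically, and its limit points are stationary. When $V$ is a power of two, one iteration costs $O(\log V)$ full projections and can use on the order of $V/\log^3V$ subsets at full effectiveness. For monoenergetic scans with a smooth blank profile, no background, and a strongly concave objective of condition number $\kappa$, the cost per digit of accuracy is $O(V\log V+\kappa\log^4V)$ single-view operations. An accelerated version needs $V+\sqrt{V\kappa}$ operations up to logarithmic factors. Deterministic methods for general finite sums need $\Omega(V\sqrt\kappa)$.

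**Index Terms**

Ordered subsets, subset balance, optimization transfer, penalized-likelihood estimation, transmission tomography, Kakeya maximal function

## I. Introduction

OS algorithms replace the gradient of an objective function by the scaled gradient of one of $M$ subsets of the projection views [2], [3]. In early iterations this gives a speedup of about $M$, which is usually attributed to "subset balance." Later the iterates typically approach a limit cycle instead of a maximizer. A long-standing goal is to keep the speedup while guaranteeing convergence.

Three kinds of remedies are relevant here. The first is relaxation, with or without momentum [4], [5]. It requires a stepsize schedule and slows the final approach to the solution.

The second is to store information about every subset. Ahn *et al.* [1] introduced incremental optimization transfer and used it to construct TRIOT, a convergent OS-type algorithm for transmission tomography. They restricted the image to a box so that the iterates would be bounded. They demonstrated a speedup experimentally and in a one-parameter example. Later analyses of related cyclic methods [6]–[8] give worst-case bounds of order $\kappa$ or more passes through the data per digit, where $\kappa$ is the condition number. These bounds show no order-of-magnitude benefit from using more subsets.

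The third is random sampling with variance reduction [9]–[11]. For a strongly convex sum of $V$ terms, the expected cost per digit is $O(V+\kappa)$ term evaluations, or about $V+\sqrt{V\kappa}$ with acceleration. For general sums the randomness is essential: deterministic algorithms need $\Omega(V\sqrt\kappa)$ evaluations [12]. A deterministic OS method that does better must therefore use some property of tomography.

This paper identifies such a property. For an unweighted linear model, the accuracy of angular subsampling is a classical sampling question [13]. In transmission tomography, however, the Hessian weights each ray by its attenuation through the current image. That image changes at every update and can have fine structure aligned with the views in use. We prove that no image in a fixed box can unbalance the subsets by more than logarithmic factors beyond the rate $1/N$ (Theorem 2). Without the box, the imbalance can be of order one (Proposition 1). Thus the box constraint of [1] is also the source of a quantitative speedup.

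We convert this balance into a convergent algorithm by correcting short moves with few views and long moves with many (Theorems 1 and 3). To our knowledge, this is the first deterministic, convergent OS method for the transmission likelihood with a proved speedup that is nearly proportional to the number of subsets.

Several ingredients have precedents. Recursive gradient corrections appear in SARAH [14] and in nested variance reduction [15], both with random samples. Hessian similarity is used in [16], [17], where it is obtained from concentration of random samples. Our surrogate is close to the first step of the alternating minimization method of [18]. Lemma 2 is a version of Córdoba's maximal inequality [19], proved by the standard Fourier argument (see [20]). Lemma 3 is a Carleson-type packing argument, and Proposition 1 is a finite version of Falconer's "digital sundial" [21]. The main new step is the uniform nonlinear balance theorem.

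Section II presents the algorithm in a general setting. Section III establishes balance for transmission tomography, and Section IV gives the resulting costs. The longer proofs are in the appendices.

## II. Multilevel Ordered Subsets

### A. Setting

We wish to maximize $\Phi=\Psi+K$ over a compact convex set $\mathcal X\subset\mathbb R^p$. Both terms are twice continuously differentiable, $K$ is convex, and

$$0\preceq-\nabla^2\Psi(x)\preceq D,\qquad x\in\mathcal X, \tag{1}$$

where $D$ is a positive diagonal matrix. A prime denotes transpose, $\|v\|_D^2=v'Dv$, and $\mathcal P$ is the projection onto $\mathcal X$ in this norm. For a box, $\mathcal P$ is componentwise clipping.

Linearizing $K$ gives a concave surrogate

$$\phi(x;\bar x)=\Psi(x)+K(\bar x)+\nabla K(\bar x)'(x-\bar x)\le\Phi(x), \tag{2}$$

whose value and gradient agree with those of $\Phi$ at $\bar x$.

The views have normalized positions $\theta=k/V$, $k=0,\dots,V-1$. An *$N$-set* is a subset of $[0,1)$ with exactly one point in each interval $[i/N,(i+1)/N)$. When $N$ divides $V$, the usual downsampled subsets of views are $N$-sets. For each $N$-set $\Theta$ of views, let $\Psi_\Theta$ be a $C^2$ approximation to $\Psi$ computed from those views.

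*Definition 1:* The subsets are *balanced with constant $\gamma$* if

$$\big|v'[\nabla^2\Psi_\Theta(x)-\nabla^2\Psi(x)]v\big|\le\frac{\gamma}{N}\|v\|_D^2 \tag{3}$$

for every $N$ dividing $V$, every $N$-set $\Theta$ of views, every $x\in\mathcal X$, and every $v\in\mathbb R^p$.

### B. Algorithm

Let $V=qM$ with $M=2^J$. Table I gives the algorithm. Half of its subiterations use $q$ views, a quarter use $2q$ views, and so on. Any choice of the sets $\Theta$ is allowed.

**TABLE I. One iteration of multilevel ordered subsets**

> Set $x_0=x^n$, $g_0=\nabla\Phi(x^n)$, and $x_1=\mathcal P(x_0+D^{-1}g_0)$.
>
> For $t=1,\dots,M-1$:
>
> 1. Let $2^j$ be the largest power of two dividing $t$, and put $\tau=t-2^j$.
> 2. Take a $(q2^j)$-set $\Theta$ of views.
> 3. Set $g_t=g_\tau+\nabla\Psi_\Theta(x_t)-\nabla\Psi_\Theta(x_\tau)$.
> 4. Set $x_{t+1}=\mathcal P(x_t+D^{-1}g_t)$.
>
> Let $x^{n+1}$ be whichever of $x_1$ and $x_M$ has the larger value of $\Phi$.

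The sets $\Theta$ in one iteration contain $JV/2$ views in total, counted with multiplicity. At most $J+1$ earlier image–gradient pairs must be stored. For $M=1$, the method is the separable paraboloidal surrogates (SPS) update with fixed curvature $D$.

### C. Convergence Properties

Define

$$G_M(x)=\max_{u\in\mathcal X}\Big\{\phi(u;x)-\Phi(x)-\frac1{2M}\|u-x\|_D^2\Big\}. \tag{4}$$

This is the gain guaranteed by an exact proximal step on the surrogate whose stepsize is $M$ times the SPS stepsize.

*Theorem 1:* The iterates of Table I have the following properties.

(a) Whether or not the subsets are balanced, $\Phi(x^n)$ is nondecreasing and every limit point is stationary for $\Phi$ on $\mathcal X$.

(b) If (3) holds and $\eta=\gamma J/q\le1/6$, then

$$\Phi(x^{n+1})-\Phi(x^n)\ge(1-6\eta)\,G_M(x^n). \tag{5}$$

(c) Suppose also that, for some $H\succ0$, $\omega\ge0$, and $\kappa\ge1$,

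$$-\nabla^2\Phi\succeq H,\qquad\nabla^2K\preceq\omega H,\qquad D\preceq\kappa H \tag{6}$$

on a convex subset of $\mathcal X$ containing $x^n$ and a point $\hat x$. Then

$$\Phi(\hat x)-\Phi(x^{n+1})\le\Big(1-\frac{1-6\eta}{1+\omega+\kappa/M}\Big)\big[\Phi(\hat x)-\Phi(x^n)\big]. \tag{7}$$

The proof is in Appendix A. In (7) the condition number is divided by $M$. The parameter $\omega$ measures the loss from linearizing $K$, and it is zero when $K$ is affine. For a nonconcave objective, (c) applies to all large $n$ whenever the iterates converge to a point with a negative definite Hessian.

## III. Application to Transmission Tomography

### A. Problem

The object lies in the closed unit disk $\Omega$. In view $\theta$, the ray through $z\in\Omega$ reaches the detector at coordinate $S(\theta,z)$. We assume that $S$ is smooth near $[0,1]\times\Omega$ and that

$$\det(\nabla_zS,\ \nabla_z\partial_\theta S)\ne0. \tag{8}$$

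Condition (8) says that the ray through each point turns at a nonzero rate as the view changes. It holds for parallel beams, and for fan beams whose source moves on a circle surrounding $\Omega$. A full rotation is not required.

Let $T_\theta f(s)$ be the integral of $f$ along the ray $\{z\in\Omega:S(\theta,z)=s\}$. We identify $x\in\mathbb R^p$ with a piecewise constant function on disjoint pixels of area $\alpha$ inside $\Omega$. The detector covers the object and has bins of width $h\le1$. Measurement $i$ has view $\theta_i$ and bin center $s_i$, and $[Ax]_i$ is the mean of $T_{\theta_i}x$ over that bin.

The counts $y_i\ge0$ are modeled as Poisson variables with means $b_i\rho([Ax]_i)+r_i$, where $b_i>0$, $r_i\ge0$, and

$$\rho(l)=\int_{[0,1]} e^{-\mu l}\,d\nu(\mu)$$

for a probability measure $\nu$. The monoenergetic model is $\rho(l)=e^{-l}$. Other measures describe polyenergetic scans of a single material. We maximize

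$$\Phi(x)=\sum_i\Big[y_i\log\big(b_i\rho([Ax]_i)+r_i\big)-b_i\rho([Ax]_i)-r_i\Big]-\beta R(x) \tag{9}$$

over $\mathcal X=[0,U]^p$. Here $\beta\ge0$, and $R$ is convex and $C^2$ with $\nabla^2R\preceq D_R$ for a diagonal matrix $D_R$. The edge-preserving penalty of [1] qualifies.

### B. Surrogate

Fix a $C^2$ profile $B:[0,1]\times\mathbb R\to[0,1]$ with bounded first and second derivatives, and a number $b$ such that

$$\bar b_i=bB(\theta_i,s_i)\ge b_i\quad\text{for all }i.$$

One can always take $B=1$ and $b=\max_ib_i$. For an $N$-set $\Theta$ of views, put

$$\Psi_\Theta(x)=-\frac VN\sum_{i:\,\theta_i\in\Theta}\bar b_i\,\rho([Ax]_i)-\beta R(x), \tag{10}$$

and let $\Psi$ be (10) for the set of all views. Then

$$K(x)=\sum_i\Big[y_i\log\big(b_i\rho([Ax]_i)+r_i\big)+(\bar b_i-b_i)\rho([Ax]_i)-r_i\Big].$$

This function is convex, because positive mixtures of exponentials are convex and log-convex. It is affine when $\rho(l)=e^{-l}$, $r_i=0$, and $b_i=\bar b_i$. We call this the *exact case*, since then $\phi(\cdot;\bar x)=\Phi$.

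Let $c_0$ be the supremum over $\theta$ of the squared $L^2$ operator norm of $T_\theta$. Since $0\le\ddot\rho\le1$ on $[0,\infty)$, condition (1) holds with

$$D=\frac{c_0\,bV\alpha}{h}\,I+\beta D_R. \tag{11}$$

This is a spatially uniform counterpart of the maximum curvature used in [1].

### C. Subset Balance

*Theorem 2:* Under the assumptions of this section, (3) holds with

$$\gamma=C(1+U)^2(1+hV)\log^2(2V), \tag{12}$$

where $C$ depends only on $S$ and $B$.

The proof is in Appendix B. The constant does not depend on the data, the background, the spectrum, the penalty, or the pixel grid. No smoothness of $x$ is assumed. The dependence on $U$ is quadratic, although the ray weights can range over a factor exponential in $U$.

Nonnegativity alone does not give balance, as the next result shows.

*Proposition 1:* Take $V$ distinct parallel-beam directions, any nonempty proper subset $\Theta$ of them, and $v=1_\Omega$. For every $\epsilon>0$ there is a bounded function $x\ge0$ on $\Omega$ such that, for all sufficiently small $h$, the view curvature

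$$h\sum_{i:\,\theta_i=\theta}e^{-[Ax]_i}[Av]_i^2$$

is less than $\epsilon$ for $\theta\in\Theta$ and greater than $16/3-\epsilon$ for every other view.

Here $A$ acts on functions by the same bin averages. The proof is in Appendix C.

## IV. Results

We count *view operations*, meaning projections or backprojections of a single view. An iteration of Table I uses $O(V\log(2M))$ of them, along with $O(M)$ vector operations and penalty gradients.

*Theorem 3:* In the setting of Section III, let $V\ge2$ be a power of two, and let $U$ and $hV$ be bounded by fixed constants. Take $\gamma\ge1$ as in (12). Let $M$ be the largest power of two with $12\gamma M\log_2M\le V$. Then $M=\Omega(V/\log^3V)$, and the following hold for all data.

(a) The algorithm is monotonic, its limit points are stationary, and every iteration gains at least $G_M(x^n)/2$.

(b) Suppose (6) holds on a convex subset of $\mathcal X$ containing the iterates and a local maximizer $\hat x$. For $0<\epsilon\le1/2$, the objective gap is reduced by the factor $\epsilon$ within

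$$O\Big(\big[(1+\omega)V\log V+\kappa\log^4V\big]\log\frac1\epsilon\Big) \tag{13}$$

view operations.

(c) In the exact case, suppose $-\nabla^2\Phi\succeq D/\kappa$ on $\mathcal X$ with $\kappa\ge1$ known. Then a deterministic accelerated version finds an image whose objective value is within $\epsilon$ of the maximum using

$$O\Big((V+\sqrt{V\kappa})\,\log^{5/2}V\,\log^2(2+\kappa E_0/\epsilon)\Big) \tag{14}$$

view operations, where $E_0=\max_{\mathcal X}\Phi-\min_{\mathcal X}\Phi+\operatorname{diam}_D(\mathcal X)^2$.

*Proof:* Maximality of $M$ gives $M>V/(24\gamma\log_2(2V))$. Also $\eta\le1/12$. Parts (a) and (b) now follow from Theorems 1 and 2.

For (c) we use the following result [10, Theorem 3.1]. Let $F$ be a smooth convex function plus a closed convex function, and let it be $\mu$-strongly convex in a Euclidean norm. Fix $\lambda>0$, and put $\vartheta=\mu/(\mu+\lambda)$ and $\delta_0=F(u_0)-\min F$. Starting from $c_0^*=u_0$, let $u_k$ minimize $F+\frac\lambda2\|\cdot-c^*_{k-1}\|^2$ to within $\frac29\delta_0(1-\sqrt\vartheta/2)^k$, and set

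$$c_k^*=u_k+\frac{1-\sqrt\vartheta}{1+\sqrt\vartheta}(u_k-u_{k-1}).$$

Then $F(u_k)-\min F\le(32/\vartheta)(1-\sqrt\vartheta/2)^{k+1}\delta_0$.

Apply this to $-\Phi$ restricted to $\mathcal X$, in the $D$-norm, with $\mu=1/\kappa$ and $\lambda=1/M$. The bound reaches $\epsilon$ after $O(\sqrt{1+\kappa/M}\log(2+\kappa E_0/\epsilon))$ steps. Until then it suffices to solve each subproblem to accuracy $\vartheta\epsilon/144$. We return the best iterate.

Solve each subproblem by Table I, starting from $u_{k-1}$, with the quadratic term included in every $\Psi_\Theta$ and with curvature $(1+1/M)D$. This preserves (3), and the initial gap is at most $E_0$. Condition (6) holds for the subproblem with $\omega=0$ and condition number $M+1$, so each iteration multiplies its gap by at most $5/6$. Hence $O(\log(2+\kappa E_0/\epsilon))$ iterations per subproblem suffice. Multiplying the counts gives (14). ∎

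With the same curvature, the standard bound for SPS is $O(V\kappa)$ view operations per digit, and the bounds for the incremental methods in [6], [7] have that order too. In the exact case with $\kappa\ge V$, (13) improves on them by a factor of order $V/\log^4V$. Up to logarithms, (14) matches the optimal complexity of randomized methods for general finite sums [12].

The parameter $\omega$ has a simple interpretation. Suppose a monoenergetic model fits the counts exactly at $\hat x$, and let $t_i=b_ie^{-[A\hat x]_i}$. Ray $i$ then has likelihood curvature $t_i^2/(t_i+r_i)$ and surrogate curvature $t_i\bar b_i/b_i$. At $\hat x$, with $H=-\nabla^2\Phi(\hat x)$, one can therefore take

$$1+\omega=\max_i\frac{\bar b_i}{b_i}\Big(1+\frac{r_i}{t_i}\Big).$$

## V. Conclusion

In planar transmission tomography with bins of width $O(1/V)$, evenly spaced views are balanced for every attenuation map in a fixed box. This lets a deterministic, monotonic, convergent algorithm divide the condition number by the number of subsets, at a logarithmic cost per iteration. The number of subsets can be within a polylogarithmic factor of the number of views.

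These results are theoretical. We have not evaluated the constant in (12) or run experiments, so Theorem 3 does not certify a particular subset count for a particular scanner. Theorem 1(a) holds for any choice of $M=2^J$ dividing $V$. The speedup is measured against a maximum-curvature step rather than the heuristic precomputed curvature of [1]. Cone-beam geometry is not covered.

## Appendix A
## Convergence Proof

We prove Theorem 1. Write $f=\phi(\cdot;x^n)$ and $\|\cdot\|=\|\cdot\|_D$, and let $\|\cdot\|_*$ be the dual norm. Put

$$d_t=x_{t+1}-x_t,\qquad e_t=g_t-\nabla f(x_t),\qquad E=\sum_{t=0}^{M-1}\|d_t\|^2.$$

Note that $e_0=0$. By (1) and concavity, every $u\in\mathcal X$ satisfies

$$f(x_{t+1})\ge f(u)+\nabla f(x_t)'(x_{t+1}-u)-\tfrac12\|d_t\|^2.$$

The projection gives $g_t'(x_{t+1}-u)\ge d_t'D(x_{t+1}-u)$. Therefore

$$f(x_{t+1})\ge f(u)+\tfrac12\|x_{t+1}-u\|^2-\tfrac12\|x_t-u\|^2-e_t'(x_{t+1}-u). \tag{15}$$

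*Part (a).* Taking $t=0$ and $u=x_0$ gives

$$\Phi(x^{n+1})\ge\Phi(x_1)\ge f(x_1)\ge\Phi(x^n)+\tfrac12\|d_0\|^2.$$

Since $\Phi$ is bounded, $d_0\to0$ as $n\to\infty$. By continuity, each limit point satisfies $x=\mathcal P(x+D^{-1}\nabla\Phi(x))$, which is the stationarity condition.

*Part (b).* With $\tau$ and $\Theta$ as in Table I,

$$e_t-e_\tau=\nabla(\Psi_\Theta-\Psi)(x_t)-\nabla(\Psi_\Theta-\Psi)(x_\tau).$$

By (3),

$$\|e_t-e_\tau\|_*\le\frac\gamma q\,2^{-j}\sum_{s=\tau}^{t-1}\|d_s\|.$$

Repeating the step $t\mapsto\tau$ partitions $\{0,\dots,t-1\}$ into aligned dyadic blocks, one of length $2^j$ for each nonzero binary digit $j$ of $t$. Let $a_j(t)$ be the mean of $\|d_s\|$ over that block, or zero if the digit is zero. Then $\|e_t\|_*\le(\gamma/q)\sum_{j<J}a_j(t)$.

For fixed $j$, the blocks are disjoint and each occurs for at most $2^j$ values of $t$. Jensen's inequality gives $\sum_ta_j(t)^2\le E$, and Minkowski's inequality gives

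$$\sum_t\|e_t\|_*^2\le\eta^2E. \tag{16}$$

Let $\Gamma=f(x_M)-f(x_0)$. Take $u=x_t$ in (15). Summing over all steps, or over a final segment of them, and using (16) yields

$$\Gamma\ge(\tfrac12-\eta)E,\qquad f(x_t)\le f(x_M)+\eta E. \tag{17}$$

Now fix $u$ and let $r=\|u-x_0\|$, so that $\|x_{t+1}-u\|\le r+\sqrt{ME}$. Averaging (15) over $t$ gives

$$\Gamma+\eta E\ge f(u)-f(x_0)-\frac{r^2}{2M}-\eta\sqrt{E/M}\,\big(r+\sqrt{ME}\big).$$

Using $r\sqrt{E/M}\le r^2/(2M)+E/2$ and (17), we obtain

$$\frac{1+3\eta}{1-2\eta}\,\Gamma\ge f(u)-f(x_0)-\frac{(1+\eta)r^2}{2M}.$$

Choose $u=x_0+(u^*-x_0)/(1+\eta)$, where $u^*$ attains (4). By concavity, the right side is at least $G_M(x^n)/(1+\eta)$. Finally,

$$\frac{1-2\eta}{(1+\eta)(1+3\eta)}\ge1-6\eta$$

and $\Phi(x^{n+1})\ge f(x_M)$. This proves (5).

*Part (c).* Let $u=x^n+\sigma(\hat x-x^n)$ with $\sigma\in[0,1]$. By (6), the expression maximized in (4) is at least

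$$\sigma[\Phi(\hat x)-\Phi(x^n)]+\frac\sigma2\big[1-\sigma(1+\omega+\kappa/M)\big]\|\hat x-x^n\|_H^2.$$

Take $\sigma=(1+\omega+\kappa/M)^{-1}$ and apply (5). ∎

## Appendix B
## Subset Balance Proof

In this appendix $\|\cdot\|$ is an $L^2$ norm, $\Lambda=\log(2N)$, and $\Delta_af(s)=f(s+a)-f(s)$. The mean over an $N$-set $\Theta$ is written $\langle\cdot\rangle_\Theta$. Constants $C$ depend only on $S$, $B$, and the fixed smooth weights involved.

### A. Preliminaries

For a smooth weight $w(\theta,z)$, define

$$T^w_\theta f(s)=\int_{\{z\in\Omega:\,S(\theta,z)=s\}}\frac{wf}{|\nabla_zS|}\,d\ell .$$

Thus $T=T^w$ for $w=|\nabla_zS|$. Since $\nabla_zS\ne0$, compactness and the coarea formula give

$$\|T_\theta^wf\|_\infty\le C\|f\|_\infty,\quad\|T_\theta^wf\|\le C\|f\|,\quad\int_\Omega|g(S(\theta,z)+c)|^2dz\le C\|g\|^2, \tag{18}$$

uniformly in $\theta$ and $c\in\mathbb R$. Differentiating $\int gT^w_\theta f\,ds=\int_\Omega wf\,g(S)\,dz$ gives

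$$\partial_\theta T^wf=\partial_sT^{w_1}f+T^{w_0}f,\qquad w_1=-w\,\partial_\theta S,\quad w_0=\partial_\theta w. \tag{19}$$

We use one standard theorem. A planar generalized Radon transform with a smooth compactly supported weight and nonvanishing rotational curvature maps $L^2$ boundedly into the Sobolev space $H^{1/2}$ [22, Ch. XI, §3]. For the defining function $S(\theta,z)-s$, the rotational curvature is the determinant in (8), up to sign. Hence

$$\int_0^1\|T^w_\theta f\|_{H^{1/2}(\mathbb R)}^2\,d\theta\le C\|f\|^2. \tag{20}$$

We also use the elementary quadrature bound

$$\Big|\langle F\rangle_\Theta-\int_0^1F\,d\theta\Big|\le\frac1N\int_0^1|\partial_\theta F|\,d\theta. \tag{21}$$

Until the final step, $x$ and $v$ are smooth and supported in the interior of $\Omega$, with $0\le x\le U$. Put $l=Tx$ and $P=Tv$. Superscripts $1$ and $0$ denote the transforms in (19), so that

$$\partial_\theta l=\partial_sl^1+l^0,\qquad\partial_\theta P=\partial_sP^1+P^0.$$

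Fix a smooth even probability density $\zeta$ supported in $[-1,1]$. A tilde denotes convolution in $s$ with $\zeta_N(s)=N\zeta(Ns)$.

### B. Three Lemmas

Let $\mu$ be either Lebesgue measure on $[0,1]$, with $\delta=0$, or the uniform probability measure on an $N$-set $\Theta$, with $\delta=1/N$.

*Lemma 1:* Let $\mathsf m$ be a Fourier multiplier in $s$ whose symbol satisfies $|m(\xi)|^2\le4\min\{1,|a\xi|\}$. Then, for all $f\in L^2(\Omega)$,

$$\int\|\mathsf mT_\theta^wf\|^2\,d\mu(\theta)\le C(|a|+\delta)\|f\|^2.$$

In particular, this holds for $\mathsf m=\Delta_a$.

*Proof:* By (18) we may assume that $f$ is smooth with compact support in the interior of $\Omega$. The Lebesgue case follows from (20). By (19) and Plancherel's theorem,

$$\big|\partial_\theta\|\mathsf mT^w_\theta f\|^2\big|\le C\|T_\theta^wf\|_{H^{1/2}}\big(\|T_\theta^{w_1}f\|_{H^{1/2}}+\|T_\theta^{w_0}f\|\big).$$

By (20), the integral of the right side is at most $C\|f\|^2$. Now apply (21). ∎

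*Lemma 2:* Uniformly in $c\in\mathbb R$,

$$\int_\Omega\sup_{\theta\in[0,1]}|\tilde P_\theta(S(\theta,z)+c)|^2dz+\int_\Omega\max_{\theta\in\Theta}|P_\theta(S(\theta,z)+c)|^2dz\le C\Lambda\|v\|^2.$$

*Proof:* Let $\Pi_0$ project onto the frequencies $|\xi|\le1$, and let $\Pi_k$ project onto $2^{k-1}<|\xi|\le2^k$ for $k\ge1$. Put

$$\varepsilon_k=2^k\int_0^1\big(\|\Pi_kP\|^2+\|\Pi_kP^1\|^2+\|\Pi_kP^0\|^2\big)d\theta.$$

By (20), $\sum_k\varepsilon_k\le C\|v\|^2$.

Let $\mathsf m$ be a multiplier whose symbol is bounded by $m_k$ on band $k$, and let $g(\theta,z)=(\mathsf m\Pi_kP_\theta)(S(\theta,z)+c)$. The fundamental theorem of calculus gives

$$\sup_\theta|g|^2\le\int_0^1\big[(1+2^k)|g|^2+2^{-k}|\partial_\theta g|^2\big]d\theta.$$

Moreover,

$$\partial_\theta g=(\partial_\theta S)\,\partial_s\mathsf m\Pi_kP+\partial_s\mathsf m\Pi_kP^1+\mathsf m\Pi_kP^0,$$

with the projections evaluated at $S+c$. Since $\partial_s$ has norm at most $2^k$ on band $k$, (18) gives $\int_\Omega\sup_\theta|g|^2dz\le Cm_k^2\varepsilon_k$. Summing the bands by the Minkowski and Cauchy–Schwarz inequalities yields

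$$\int_\Omega\sup_\theta|(\mathsf mP_\theta)(S+c)|^2dz\le C\Big(\sum_km_k^2\Big)\|v\|^2. \tag{22}$$

For convolution with $\zeta_N$ we have $m_k\le C\min\{1,N2^{-k}\}$, so $\sum_km_k^2\le C\Lambda$. This bounds the first integral.

For the second, apply (22) to the bands $k\le\lceil\log_2N\rceil$. The remainder has frequencies greater than $N$. Bound its squared maximum over $\Theta$ by the sum of its $N$ squares. By (18) and Lemma 1 with $a=1/N$, this contributes at most $C\|v\|^2$. ∎

The next lemma uses the box constraint. It shows that the fine structure in the projections of a bounded image cannot concentrate on the rays where $P$ is large.

*Lemma 3:* Let $Q=\tilde P$ in the Lebesgue case and $Q=P$ in the discrete case. For each smooth weight $w$ and all $a,c\in\mathbb R$,

$$\iint Q_\theta(s+c)^2\,|\Delta_aT_\theta^wx(s)|^2\,ds\,d\mu(\theta)\le CU^2\Lambda(|a|+\delta)\|v\|^2.$$

*Proof:* For $t>0$, let $I_{\theta,t}=\{s:Q_\theta(s+c)^2>t\}$. Let $\Omega_t$ consist of the points $z\in\Omega$ for which

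$$Q_\theta(S(\theta,z)+c)^2>t\quad\text{or}\quad Q_\theta(S(\theta,z)+c-a)^2>t$$

for some $\theta$ in the support of $\mu$.

For such $\theta$ and $s\in I_{\theta,t}$, both rays $(\theta,s)$ and $(\theta,s+a)$ lie entirely in $\Omega_t$. We may therefore replace $x$ by $x1_{\Omega_t}$ when computing $\Delta_aT^w_\theta x$ on $I_{\theta,t}$. Lemma 1 gives

$$\int\!\!\int_{I_{\theta,t}}|\Delta_aT_\theta^wx|^2\,ds\,d\mu\le C(|a|+\delta)\|x1_{\Omega_t}\|^2\le C(|a|+\delta)U^2|\Omega_t|.$$

Integrate over $t>0$. The left side becomes the integral in the statement, and Lemma 2 gives $\int_0^\infty|\Omega_t|\,dt\le C\Lambda\|v\|^2$. ∎

### C. Proof of Theorem 2

Let $\chi(\theta,s,l)=B(\theta,s)\ddot\rho(l)$. For $l\ge0$, this function and its derivatives through order two are bounded independently of the spectrum. Define

$$F(\theta)=\int\chi(\theta,s,l)P^2\,ds,\qquad\tilde F(\theta)=\int\chi(\theta,s,\tilde l)\tilde P^2\,ds,$$

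$$F^h(\theta)=h\sum_{\text{bins }i}\chi(\theta,s_i,l_i)P_i^2,$$

where $l_i$ and $P_i$ are bin means. We will show that

$$\Big|\langle F^h\rangle_\Theta-\int_0^1F\,d\theta\Big|\le C(1+U)^2\Big(\frac{\Lambda^2}N+h\Lambda\Big)\|v\|^2. \tag{23}$$

*Step 1: Binning and smoothing have second-order effects.* Each is an averaging operation with a symmetric kernel $k(s,\sigma)$ satisfying

$$\int k(s,\sigma)\,d\sigma=1,\qquad0\le k(s,\sigma)\le\frac C\varrho1_{\{|s-\sigma|\le\varrho\}},$$

where $\varrho=h$ for binning and $\varrho=1/N$ for smoothing.

Fix $\theta$. Let $u(s)=(s,l(s),P(s))$, let $\bar u$ be its average under $k$, and let $\psi(s,l,P)=\chi(\theta,s,l)P^2$. Then $\int\psi(u)\,ds=F$, while $\int\psi(\bar u)\,ds$ equals $F^h$ or $\tilde F$. The difference is

$$\iint k(s,\sigma)\Big[\psi(u(\sigma))-\psi(\bar u(s))-\nabla\psi(\bar u(s))'\big(u(\sigma)-\bar u(s)\big)\Big]d\sigma\,ds,$$

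because the linear term integrates to zero in $\sigma$.

Write $u(\sigma)-\bar u(s)=(\delta_s,\delta_l,\delta_P)$. On the support of $k$ we have $|\delta_s|\le\varrho\le1$ and $|\delta_l|\le CU$. Along the segment between the two points, the third coordinate has modulus at most $|P(\sigma)|+|\delta_P|$. Taylor's theorem therefore bounds the modulus of the bracket by

$$C\big[(1+U^2)\delta_P^2+P(\sigma)^2(\varrho^2+\delta_l^2)\big].$$

Jensen's inequality gives $\delta_P^2\le(C/\varrho)\int_{|a|\le2\varrho}|\Delta_aP(\sigma)|^2da$, and likewise for $\delta_l$. The modulus of the difference is thus at most

$$C\varrho^2\|P\|^2+\frac C\varrho\int_{|a|\le2\varrho}\int\big[(1+U^2)|\Delta_aP|^2+P^2|\Delta_al|^2\big]ds\,da.$$

Average over $\Theta$ and apply Lemmas 1 and 3. This gives

$$\langle|F^h-F|\rangle_\Theta\le C(1+U)^2\Lambda\Big(h+\frac1N\Big)\|v\|^2, \tag{24}$$

$$\langle|\tilde F-F|\rangle_\Theta\le C(1+U)^2\frac\Lambda N\|v\|^2. \tag{25}$$

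Averaging (25) over the translates of an equispaced $N$-set gives the same bound for $\int_0^1|\tilde F-F|\,d\theta$.

*Step 2: A weighted half-derivative bound.* For $f=f(s)$ and bounded $Z=Z(\theta,s)$, define

$$[f]^2=\iint\frac{|\Delta_af|^2}{a^2}\,ds\,da,\qquad\mathcal N(Z)^2=\int_0^1\!\!\iint\frac{\tilde P^2|\Delta_aZ|^2}{a^2}\,ds\,da\,d\theta.$$

By Plancherel's theorem, $[f]\le C\|f\|_{H^{1/2}}$ and $|\int f\,\partial_sg\,ds|\le C[f][g]$. The product rule for differences and (20) give

$$\Big(\int_0^1[Z\tilde P]^2d\theta\Big)^{1/2}\le C\|Z\|_\infty\|v\|+\mathcal N(Z). \tag{26}$$

We claim that

$$\mathcal N(\tilde l)+\mathcal N(\tilde l^1)\le CU\Lambda\|v\|. \tag{27}$$

Let $f$ be $l$ or $l^1$, and put $W(a)=\iint\tilde P^2|\Delta_a\tilde f|^2\,ds\,d\theta$. By (18), $W(a)\le CU^2\|v\|^2$. Jensen's inequality and Lemma 3, which is uniform in the shift $c$, give $W(a)\le CU^2\Lambda|a|\,\|v\|^2$.

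For $|a|\le1/N$, write

$$\Delta_a\tilde f(s)=\int[\zeta_N(a-c)-\zeta_N(-c)]\,\Delta_cf(s)\,dc.$$

The kernel is supported in $|c|\le2/N$ and bounded by $CN^2|a|$. The Cauchy–Schwarz inequality and Lemma 3 then give $W(a)\le CU^2\Lambda Na^2\|v\|^2$.

Use these three bounds on the ranges $|a|>1$, $1/N<|a|\le1$, and $|a|\le1/N$, respectively. We obtain $\int W(a)a^{-2}da\le CU^2\Lambda^2\|v\|^2$, which proves (27).

*Step 3: $\tilde F$ has small total variation.* Put $X=\chi(\theta,s,\tilde l)$, $Y=(\partial_l\chi)(\theta,s,\tilde l)$, and $Z=\tilde l^1$. By (19),

$$\partial_\theta\tilde F=\int\big[(\partial_\theta\chi)\tilde P^2+Y\tilde l^0\tilde P^2+2X\tilde P\tilde P^0\big]ds+\int\big[Y\tilde P^2\partial_sZ+2X\tilde P\,\partial_s\tilde P^1\big]ds.$$

By (18), the first integral has modulus at most $C(1+U)\|v\|^2$. The second equals

$$\int(Y\tilde P)\,\partial_s(Z\tilde P)\,ds-\int(YZ\tilde P)\,\partial_s\tilde P\,ds+2\int(X\tilde P)\,\partial_s\tilde P^1\,ds,$$

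so its modulus is at most

$$C\big([Y\tilde P][Z\tilde P]+[YZ\tilde P][\tilde P]+[X\tilde P][\tilde P^1]\big). \tag{28}$$

We have $|X|+|Y|\le C$, $|Z|\le CU$, and

$$|\Delta_aX|+|\Delta_aY|\le C\big(\min\{1,|a|\}+|\Delta_a\tilde l|\big).$$

By (27), each of $\mathcal N(X)$, $\mathcal N(Y)$, and $\mathcal N(Z)$ is at most $C(1+U)\Lambda\|v\|$. Also

$$\mathcal N(YZ)\le\|Z\|_\infty\mathcal N(Y)+\|Y\|_\infty\mathcal N(Z)\le C(1+U)^2\Lambda\|v\|.$$

Integrate (28) in $\theta$, using the Cauchy–Schwarz inequality, (20), and (26). The result is

$$\int_0^1|\partial_\theta\tilde F|\,d\theta\le C(1+U)^2\Lambda^2\|v\|^2.$$

Applying (21) to $\tilde F$ and adding the bounds of Step 1 proves (23).

*Step 4: Return to the discrete problem.* Apply (23) to an $N$-set $\Theta$ of views and to the set of all views, which is a $V$-set. The integral of $F$ is the same in both inequalities. Since $N\le V$,

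$$\big|\langle F^h\rangle_\Theta-\langle F^h\rangle_{\rm all}\big|\le\frac{C(1+U)^2(1+hV)\log^2(2V)}N\,\|v\|^2. \tag{29}$$

Both sides are continuous in $x$ and $v$ with respect to the $L^2$ norm. Every pixel image in the box is an $L^2$ limit of smooth functions of the kind used above, so (29) holds for pixel images.

For such images $\|v\|^2=\alpha\,v'v$. By (10), the left side of (3) is $bV/h$ times the left side of (29), because the penalty cancels. Comparison with (11) proves Theorem 2. ∎

## Appendix C
## Failure of Balance Without the Box

We prove Proposition 1. Let $e_1,\dots,e_n$ be the ray directions of the views outside $\Theta$. Fix a small $\delta>0$ and a large integer $k$, and consider the points

$$\sum_{j=1}^nm_j\delta_je_j,\qquad m_j\in\{1,\dots,k\}.$$

For generic small $\delta_j>0$, these points have $k^n$ distinct projections in each view of $\Theta$. In every other view they have at most $k^{n-1}$ distinct projections.

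Surround the points with sufficiently small equal disks. The resulting cluster lies within distance $\delta$ of the origin. Its shadow has some common length $\lambda\le1$ in the views of $\Theta$, and length at most $\lambda/k$ in the others.

Let $E$ be the union of $\lceil\sqrt k/\lambda\rceil$ translates of the cluster, with the translations drawn independently and uniformly from the disk of radius $1-\delta$. In each view outside $\Theta$, the shadow of $E$ has length at most $2/\sqrt k$.

In a view of $\Theta$, each translate covers a given $s$ with $|s|\le1-3\delta$ with probability at least $c_\delta\lambda$, where $c_\delta>0$ depends only on $\delta$. The expected uncovered length of $[-1,1]$, summed over $\Theta$, is therefore at most

$$V\big(6\delta+2e^{-c_\delta\sqrt k}\big).$$

Choose $\delta$ small and then $k$ large. Some realization of $E$ then has nearly full shadows in $\Theta$ and nearly empty shadows in the other views.

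Take $x=t1_E$. As $h\to0$, the view curvature tends to $\int e^{-tT_\theta1_E}(T_\theta v)^2ds$. As $t\to\infty$, this tends to the integral of $(T_\theta v)^2=4(1-s^2)$ over the part of $[-1,1]$ outside the shadow. The integral over all of $[-1,1]$ is $16/3$. Fixing a large $t$ and then taking $h$ small completes the proof. ∎
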